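# The Damped Newton Method for Self-Concordant Saddle Point Problems and Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We develop a global affine-invariant theory of the damped Newton method for solvable variational inequalities with nondegenerate self-concordant monotone operators. These include saddle point problems for nondegenerate self-concordant convex-concave functions. Let $\omega$ be the Newton decrement. The stepsize $c(1+\omega)^{-p}$, with $0<c\le1$ and $p\ge0$, ensures global convergence on this class if and only if $p\ge2$. The classical choice $p=1$ fails, from an open set of starting points, for a bilinear game on two discs with logarithmic barriers. With the stepsize $(1+2\omega)^{-2}$ and one final undamped step, an $\epsilon$-saddle point is found in $O(\mu^2+\ln\ln(1/\epsilon))$ steps, where $\mu$ is the initial duality gap. No choice of stepsizes along Newton directions improves the worst-case order $\mu^2$. As an application, we bound the cost of recentering, for an arbitrary penalty rate, in barrier methods for monotone variational inequalities whose penalized operators are self-concordant.

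## 1 Introduction

**Self-concordance and the Newton method outside of minimization: state of the art.** Let $\phi$ be a nondegenerate self-concordant (s.-c.) convex function which is bounded below, and let $\omega$ denote the Newton decrement. From any starting point $z_0$, the Newton method with the stepsize $1/(1+\omega)$ finds an $\epsilon$-minimizer of $\phi$ in

$$O(1)\left[\phi(z_0)-\min\phi+\ln\ln(1/\epsilon)\right] \tag{1}$$

steps [10]. Here and below, $O(1)$ is an absolute constant and $0<\epsilon\le1/4$. This bound is what allows interior point methods to increase the penalty parameter aggressively.

Self-concordance was extended to monotone operators $A$ by Nesterov and Nemirovski [10, Chapter 7], and to convex-concave functions by Nemirovski [9]. The damped Newton method now reads

$$z\mapsto z-\gamma\,[A'(z)]^{-1}A(z). \tag{2}$$

Its local analysis carries over from minimization. The global analysis does not, since it rests on the decrease of the objective. Two resulting questions are raised in [9].

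1. Does (2) converge globally for a suitable stepsize, and what is its Lyapunov function ([9], Section 5.1)?
2. For a general monotone operator, what does it cost to return to the central path when the penalty grows faster than the short-step analysis permits ([9], Section 1)?

In the saddle point case, [9] answers the second question while avoiding the first. It replaces (2) with a homotopy method of complexity $\Theta(\mu)+O(1)\ln\ln(1/\epsilon)$, where $\mu$ is the initial duality gap and $\Theta$ is a universal function of unspecified growth.

Later applications of self-concordance to inclusions [13] and to smoothing methods [2] are also path-following schemes. Long-step methods are known for polyhedral domains under a scaled Lipschitz condition [11]. Newton methods for variational inequalities have been globalized by merit functions [7, 12] and by extragradient corrections [8], but these results do not give data-independent bounds like (1). For general nonlinear equations, affine-invariant damping is a classical subject [3], and it is known that it can cycle [1]. We know of no global analysis of (2) for non-potential operators under self-concordance alone.

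**The goal of this paper** is to supply this analysis. We assume throughout that the operator is nondegenerate and s.-c., and that a solution $z^*$ exists. Convex constraints are allowed. The results are as follows.

- *The Lyapunov function* is $\langle A(z),z-z^*\rangle$. It decreases whenever $\gamma\le(1+\omega)^{-2}$, the square of the classical stepsize (Theorem 3.1).
- *The square is necessary.* For $0<c\le1$ and $0\le p<2$, the method with $\gamma=c(1+\omega)^{-p}$ has an attracting invariant circle on a bilinear game with logarithmic barriers (Theorem 4.1).
- *The worst-case complexity for saddle points is of order $\mu^2$.* The rule $\gamma=(1+2\omega)^{-2}$ needs at most $O(1)[\mu^2+\ln\ln(1/\epsilon)]$ steps (Corollary 3.1). On an example with four variables, order $\mu^2$ steps are needed for every sequence of stepsizes, even one chosen with full knowledge of the function (Theorem 5.1). Thus the linear bound (1) does not extend to (2), whatever line search is used.
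- *Recentering by (2) costs as much as in minimization.* If the penalty is multiplied by $1+\alpha$ and the barrier parameter is $\vartheta$, then $O(1)(1+\vartheta\min\{\alpha,\alpha^2\})$ steps suffice, provided the penalized operators are s.-c. (Theorem 6.1).

There are two limitations. We determine the critical order $\omega^{-2}$ of the stepsize, but its asymptotic coefficient only within a factor of 2 for operators and 4 for saddle functions. Also, the lower bound $\mu^2$ concerns steps along Newton directions, not all algorithms. Indeed, our estimates show that the worst-case order for the homotopy method of [9] is $\mu^{3/2}$ (Proposition 5.1).

**The contents of the paper** are as follows. Section 2 introduces the problem and its residuals. Section 3 proves convergence and the upper complexity bound. Section 4 treats longer steps, and Section 5 the lower bound. Section 6 gives the application to path-following. The more computational proofs are collected in the Appendices.

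## 2 Self-concordant monotone operators

### 2.1 Preliminaries

**Definition 2.1** *Let $Z\subset\mathbf R^n$ be a nonempty open convex set. A $\mathrm C^2$ mapping $A:Z\to\mathbf R^n$ is an* s.-c. monotone operator *if*

(i) *the matrix $S(z)=\frac12\left(A'(z)+A'(z)^T\right)$ is positive definite on $Z$;*

(ii) *with $\|h\|_z=\sqrt{h^TS(z)h}$, for all $z\in Z$ and $h,k,l\in\mathbf R^n$,*

$$|\langle k,A''(z)[h,l]\rangle|\le2\|k\|_z\|h\|_z\|l\|_z; \tag{3}$$

(iii) *$S(z_i)$ is unbounded whenever $z_i\in Z$ converge to a boundary point of $Z$.*

In the terminology of [9, 10], these are the nondegenerate strongly self-concordant operators.

The main example is

$$A(x,y)=\big(f'_x(x,y),\,-f'_y(x,y)\big),\qquad S=\mathrm{Diag}\big(f''_{xx},\,-f''_{yy}\big), \tag{4}$$

where $f$ is a $\mathrm C^3$ convex-concave function on $Z=X\times Y$. Following [9], $f$ is called *self-concordant convex-concave* (s.-c.c.-c.) if $|D^3f(z)[h,h,h]|\le2\|h\|_z^3$ and the functions $f(\cdot,y)$, $-f(x,\cdot)$ tend to $+\infty$ at the boundaries of $X$, $Y$. It is *nondegenerate* if $S\succ0$.

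By [9, Proposition 2.4], the operator (4) of a nondegenerate s.-c.c.-c. function satisfies Definition 2.1. By [9, Proposition 4.1], bilinear functions and differences $\phi(x)-\psi(y)$ of s.-c. convex functions are s.-c.c.-c., and the class is closed under sums and under affine substitutions acting separately on $x$ and $y$.

The following estimates are standard (cf. [9, Proposition 2.3]).

**Lemma 2.1** *Let $z\in Z$, $h,k,l\in\mathbf R^n$ and $r=\|h\|_z$. If $z+h\in Z$, then*

$$\langle A(z+h)-A(z),h\rangle\ge\frac{r^2}{1+r}\ge r-1. \tag{5}$$

*If $r<1$, then $z+h\in Z$ and*

$$\begin{array}{ll}
(a)&(1-r)\|k\|_z\le\|k\|_{z+h}\le(1-r)^{-1}\|k\|_z,\\[2pt]
(b)&|\langle k,[A'(z+h)-A'(z)]l\rangle|\le[(1-r)^{-2}-1]\,\|k\|_z\|l\|_z,\\[2pt]
(c)&|\langle k,A(z+h)-A(z)-A'(z)h\rangle|\le\dfrac{r^2}{1-r}\|k\|_z.
\end{array} \tag{6}$$

We shall also use the inequality

$$\kappa\rho\le\frac{\rho^2}{1+\rho}+\kappa^2\qquad(0\le\kappa\le1,\ \rho\ge0). \tag{7}$$

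It is equivalent to $(1-\kappa)(\rho^2-\kappa\rho)+\kappa^2\ge0$, which holds because $\rho^2-\kappa\rho\ge-\kappa^2/4$.

### 2.2 Newton decrement and residuals

Let $A$ be an s.-c. monotone operator on $Z$, let $C\subset\mathbf R^n$ be closed and convex, and put $D=Z\cap C$. Our problem is

$$(\mathcal V)\qquad\text{find } z^*\in D:\quad\langle A(z^*),u-z^*\rangle\ge0\quad\forall u\in C.$$

*We assume that a solution exists.* It is unique by (5). For $C=\mathbf R^n$ the problem is the equation $A(z)=0$. By the *saddle point case* we mean that $A$ is given by (4) and $C=C_x\times C_y$.

The *Newton direction* $d=d(z)$ at $z\in D$ is defined, as in Josephy's method [5], by

$$z+d\in C,\qquad\langle A(z)+A'(z)d,\ u-z-d\rangle\ge0\quad\forall u\in C. \tag{8}$$

This affine inequality is strongly monotone, so $d(z)$ exists, is unique and is continuous in $z$. For $C=\mathbf R^n$ we have $d=-[A'(z)]^{-1}A(z)$. The *Newton decrement* $\omega(z)=\|d(z)\|_z$ vanishes only at $z^*$.

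We use the residuals

$$q(z)=\langle A(z),z-z^*\rangle,\qquad G(z)=\sup_{w\in D}\langle A(w),z-w\rangle,$$

and, in the saddle point case, the duality gap

$$\mu(x,y)=\sup_{(x',y')\in D}\,[f(x,y')-f(x',y)].$$

The function $G$ is the usual dual (Minty) gap. All three residuals are nonnegative and vanish at $z^*$. The method does not evaluate any of them.

**Proposition 2.1** *Let $z,u\in D$.*

(i) *With $\rho=\|z-u\|_z$,*

$$\langle A(z),z-u\rangle+2G(u)\ge\frac{\rho^2}{2+\rho}. \tag{9}$$

(ii) *In the saddle point case, with $\mu=\mu(z)$,*

$$G(z)\le\mu,\qquad q(z)\le2(5\mu+2)e^{5\mu+2}.$$

(iii) *If $\omega=\omega(z)\le1/4$, then $\widehat z=z+d(z)$ belongs to $D$ and*

$$\langle A(\widehat z),\widehat z-w\rangle\le\frac\omega2\|\widehat z-w\|_{\widehat z}\quad\forall w\in C. \tag{10}$$

*Moreover, $G(\widehat z)\le\omega$, and in the saddle point case $\mu(\widehat z)\le\omega$.*

## 3 The damped Newton method

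### 3.1 Outline of the analysis

A *stepsize rule* is a continuous function $\gamma:[0,\infty)\to(0,1]$. The corresponding method is

$$z\mapsto z^+=z+\gamma(\omega(z))\,d(z). \tag{11}$$

Suppose for a moment that $C=\mathbf R^n$. Along the flow $\dot z=d(z)$, for every fixed $u$,

$$\frac{d}{dt}\langle A(z),z-u\rangle=-\langle A(z),z-u\rangle-\omega^2(z).$$

A discrete step of size $\gamma$ adds an error of order $\gamma^2\omega^2\|z-u\|_z$. For $u=z^*$ this distance is at most $1+q(z)$, so the gain $\gamma q$ pays for the error when $\gamma\omega^2$ is less than about 1. To count the steps, we use the same relation a second time, with $u$ equal to the starting point.

**Lemma 3.1** [Basic inequality] *Let $z,u\in D$, $\omega=\omega(z)$, $0<\gamma\le1$ and $r=\gamma\omega<1$. Put $\kappa=\gamma\omega^2/(1-r)$. Then $z^+=z+\gamma d(z)\in D$ and*

$$\langle A(z^+),z^+-u\rangle\le(1-\gamma)\langle A(z),z-u\rangle-\gamma(1-\gamma)\omega^2+\gamma\kappa\big(\|z-u\|_z+r\big). \tag{12}$$

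**Proof.** The inclusion follows from Lemma 2.1 and the convexity of $C$. Set

$$g=A(z)+A'(z)d,\qquad e=A(z^+)-A(z)-\gamma A'(z)d,$$

so that $A(z^+)=(1-\gamma)A(z)+\gamma g+e$. Since

$$z^+-u=(z-u)+\gamma d=(z+d-u)-(1-\gamma)d,$$

the left hand side of (12) equals

$$(1-\gamma)\langle A(z),z-u\rangle+\gamma\langle g,z+d-u\rangle-\gamma(1-\gamma)\langle A'(z)d,d\rangle+\langle e,z^+-u\rangle.$$

The second term is nonpositive by (8), and $\langle A'(z)d,d\rangle=\omega^2$. The last term is bounded by (6.c), because $r^2/(1-r)=\gamma\kappa$. ∎

### 3.2 Global convergence

**Theorem 3.1** *Let a stepsize rule satisfy $\gamma(\omega)\le(1+\omega)^{-2}$ for all $\omega$. Then (11) maps $D$ into itself, and*

$$q(z^+)\le q(z)-\gamma(\omega)\frac{\omega^4}{(1+\omega)^2},\qquad\omega=\omega(z). \tag{13}$$

*From every $z_0\in D$ the iterates converge to $z^*$.*

**Proof.** By $(\mathcal V)$, $q(z)\ge\langle A(z)-A(z^*),z-z^*\rangle$. Hence (5) gives

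$$q(z)\ge\frac{\rho^2}{1+\rho}\quad\text{both for }\rho=\|z-z^*\|_z\text{ and for }\rho=\|z-z^*\|_{z^*}. \tag{14}$$

The assumption on $\gamma$ implies

$$r\le\frac{\omega}{1+\omega+\omega^2},\qquad\kappa\le\frac{\omega^2}{1+\omega+\omega^2},\qquad\kappa+r\le1-\gamma.$$

By (7) and (14), $\kappa\|z-z^*\|_z\le q(z)+\kappa^2$. Thus (12) with $u=z^*$ yields

$$q(z)-q(z^+)\ge\gamma\left[(1-\gamma)\omega^2-\kappa(\kappa+r)\right]\ge\gamma(1-\gamma)(\omega^2-\kappa).$$

Since $1-\gamma\ge\omega/(1+\omega)$ and $\omega^2-\kappa\ge\omega^3/(1+\omega)$, we obtain (13).

Let $q_0=q(z_0)$. We claim that $L=\{z\in D:q(z)\le q_0\}$ is compact. It is bounded by (14). For $z\in L$, (14) and Lemma 2.1 give $z+(z-z^*)/(2+q_0)\in Z$. So $z$ is a convex combination of a point of $Z$ and $z^*$, the latter with weight $1/(3+q_0)$. All limit points of $L$ therefore lie in $Z$, and the claim follows.

Consequently, $\omega(z_k)$ is bounded, and $\gamma(\omega(z_k))$ is bounded away from zero. Now (13) forces $\omega(z_k)\to0$, so every limit point of the iterates is $z^*$. ∎

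### 3.3 Complexity

For the complexity bound we take

$$\gamma(\omega)=(1+2\omega)^{-2}. \tag{15}$$

**Proposition 3.1** *Let $u\in D$, $G(u)<\infty$, and $V_u(z)=\langle A(z),z-u\rangle+2G(u)$. Then $V_u\ge0$ on $D$, and a step (11), (15) satisfies*

$$\begin{array}{ll}
\mathrm{(A)}&V_u(z^+)\le\left(1-\tfrac\gamma2\right)V_u(z)+2\gamma G(u)-\tfrac34\gamma(1-\gamma)\omega^2,\\[3pt]
\mathrm{(B)}&\omega(z^+)\le8\omega^2.
\end{array}$$

**Theorem 3.2** *Let $z_0\in D\setminus\{z^*\}$, $q=q(z_0)$ and $G=G(z_0)$. The method (11), (15) reaches a point with $\omega\le\epsilon$ in at most*

$$O(1)\left[G\ln\Big(1+\frac qG\Big)+\ln\ln\frac1\epsilon\right]\ \le\ O(1)\left[q+\ln\ln\frac1\epsilon\right] \tag{16}$$

*steps. If $G=\infty$, the term $G\ln(1+q/G)$ is read as $q$.*

**Proof.** Note that $G>0$, by (9) with $z=z^*$ and $u=z_0$. Once $\omega\le1/16$, property (B) gives $\omega\le\epsilon$ after $O(1)\ln\ln(1/\epsilon)$ more steps. So suppose that $\omega(z_j)>1/16$ for all $j<N$, and let us bound $N$.

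Both $1-\gamma$ and $\gamma\omega^2$ increase with $\omega$. Hence the quantity subtracted in (A) is at least an absolute constant $c_0>0$ at these steps. Write $q_j=q(z_j)$ and $\Gamma_k=\sum_{j<k}\gamma_j$. Property (A) with $u=z^*$ gives

$$0\le q_{j+1}\le(1-\gamma_j/2)q_j-c_0,\qquad j<N. \tag{17}$$

Thus $c_0N\le q$, which proves (16) if $q\le G$.

Let $q>G$. Summing (A) with $u=z_0$, and using $V_{z_0}(z_0)=2G$, we get

$$c_0k\le2G(1+\Gamma_k),\qquad k\le N. \tag{18}$$

Take the largest $k\le N$ such that $q_j>G$ for all $j<k$. By (17),

$$\Gamma_k\le1+2\ln(q/G),\qquad c_0(N-k)\le G.$$

Together with (18), this gives $c_0N\le G\,[5+4\ln(q/G)]$. ∎

**Corollary 3.1** *In the saddle point case, let $\mu=\mu(z_0)<\infty$. The method (11), (15), followed by one undamped step, produces a point with duality gap at most $\epsilon$ in*

$$O(1)\left[\mu^2+\ln\ln(1/\epsilon)\right]$$

*steps.*

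**Proof.** The function $G\mapsto G\ln(1+q/G)$ is increasing. By Proposition 2.1.(ii), it is therefore at most $(1+\mu)\ln(1+q)\le O(1)(1+\mu)^2$. It remains to apply Proposition 2.1.(iii). ∎

**Remark 3.1** The rule (15) retains the bound (1) in minimization. Let $A=\phi'$. Then (8) with $u=z$ gives $\langle\phi'(z),d\rangle\le-\omega^2$, and self-concordance gives

$$\phi(z^+)\le\phi(z)-\gamma\omega^2-r-\ln(1-r)\le\phi(z)-\gamma(1-\gamma)\omega^2.$$

## 4 Failure of longer steps

Let $J$ be the rotation of $\mathbf R^2$ by $\pi/2$, and let $|\cdot|$ be the Euclidean norm. On the product of two open unit discs consider

$$f_b(x,y)=b\,x^TJy-\ln(1-|x|^2)+\ln(1-|y|^2),\qquad b>0.$$

This is a bilinear game with the standard barriers and penalty parameter $b$. It is nondegenerate and s.-c.c.-c., and its saddle point is the origin. On the diagonal $x=y$, both blocks of its operator equal

$$A_b(x)=bJx+\frac{2x}{1-|x|^2},$$

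which is itself an s.-c. monotone operator on the disc. In this section and the next, $C$ is the whole space.

**Theorem 4.1** (i) *Let a stepsize rule satisfy $(\omega^2-2)\gamma(\omega)>4$ for at least one $\omega$. Then, for all large enough $b$, the method (11) for $f_b$ leaves invariant a circle*

$$\{x=y,\ |x|=R\},\qquad0<R<1.$$

*If $(\omega^2-1)\gamma(\omega)>2$ for at least one $\omega$, the same holds for $A_b$ and a circle $\{|x|=R\}$.*

(ii) *Let $\gamma(\omega)=c(1+\omega)^{-p}$ with $0<c\le1$ and $0\le p<2$. For all large enough $b$, the method for $f_b$ has such an invariant circle which attracts every starting point in a neighbourhood of it in $\mathbf R^4$.*

The mechanism is as follows. Near the boundary of the disc, in the local norm, the Newton direction has an inward component of size about 1 and a tangential component of size about $\omega$. The first increases the distance to the boundary by a relative amount of order $\gamma$. Since the boundary is curved, the second decreases it by a relative amount of order $\gamma^2\omega^2$. The two effects balance when $\gamma$ is of order $\omega^{-2}$.

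Theorems 3.1 and 4.1 give the following dichotomy.

**Corollary 4.1** *Let $0<c\le1$ and $p\ge0$. The method with $\gamma=c(1+\omega)^{-p}$ converges from every starting point on every solvable problem $(\mathcal V)$ if and only if $p\ge2$. The same criterion holds for the subclass of unconstrained saddle point problems.*

## 5 Lower complexity bound

### 5.1 Arbitrary stepsizes

Theorem 4.1 concerns stepsizes determined by the decrement. We now show that no other way of choosing them improves the worst-case complexity.

For $m\ge30$, let $X=Y=\{x\in\mathbf R^2:x_1>0,\ x_2>x_1^2\}$ and

$$\begin{aligned}
f(x,y)&=2(m-9)\,\frac{y_1-x_1}{x_1+y_1}+\Phi(x)-\Phi(y),\\
\Phi(x)&=-9\ln x_1-\ln(x_2-x_1^2)+\frac m2x_2.
\end{aligned} \tag{19}$$

For $T\ge3$, take the starting point

$$z_0=(x^0,x^0),\qquad x^0=\big(e^{-T},\ (1+2/m)e^{-2T}\big).$$

**Theorem 5.1** *The function (19) is nondegenerate and s.-c.c.-c., it has a saddle point, and*

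$$G(z_0)\le5m,\qquad q(z_0)\le2me^{2T},\qquad\mu(z_0)\le5m+22T. \tag{20}$$

*Let $z_{k+1}=z_k+\gamma_kd(z_k)$, where the $\gamma_k$ are arbitrary real numbers which keep the iterates in $X\times Y$. Then*

$$\mu(z_k)\ge G(z_k)>1\qquad\text{for all }k\le mT/10.$$

Under the bounds (20), the first term of (16) is at most $O(1)mT$, so this term is sharp. With $T=m$, the initial duality gap is at most $27m$, while more than $m^2/10$ steps are needed. Hence the order $\mu^2$ in Corollary 3.1 is optimal among all stepsize policies.

The example uses an antisymmetric saddle function to produce a prescribed operator on the diagonal, a device due to Krauss [6]. On the diagonal, the fractional term in (19) has the same first and second derivatives as $-(m-9)\ln x_1+(m-9)\ln y_1$. The method therefore behaves as if it had to remove a residual of order $mT$. But this term is bounded, and contributes only order $m$ to the duality gap.

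### 5.2 Comparison with the homotopy method

The Saddle Newton method of [9, Section 5.3] is not of the form (2), since it keeps in memory the vector $\zeta=A(z_0)$. It starts with $t_0=1$. At step $i$ it takes the smallest $t_{i+1}\in[0,t_i]$ for which

$$h_i=-[A'(z_i)]^{-1}\big(A(z_i)-t_{i+1}\zeta\big)$$

satisfies $\|h_i\|_{z_i}\le0.2$, and sets $z_{i+1}=z_i+h_i$. Convergence is quadratic once $t_i=0$.

In s.-c. minimization, an advantage of path-following over damping was shown by Dvurechensky and Nesterov [4]. Our estimates quantify it in the present setting, and determine the growth of the function $\Theta$ of [9].

**Proposition 5.1** *For an s.-c. monotone operator with a zero, the above method reaches $t_i=0$ in at most*

$$O(1)\sqrt{1+G(z_0)}\,\ln(2+q(z_0))$$

*steps. In the saddle point case this is at most $O(1)(1+\mu(z_0))^{3/2}$. On the example (19) with $T=m$, the method needs at least $m^{3/2}$ steps to reduce the duality gap to 1.*

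## 6 Application: path-following with an arbitrary penalty rate

Let $F:Z\to\mathbf R^n$ be monotone, and let $B$ be a $\vartheta$-self-concordant barrier for $\mathrm{cl}\,Z$, $\vartheta\ge1$. Recall [10] that

$$\langle B'(z),h\rangle^2\le\vartheta\,h^TB''(z)h,\qquad\langle B'(z),w-z\rangle\le\vartheta\qquad(z,w\in Z). \tag{21}$$

We make the following assumption.

**(H)** For every $t>0$, $A_t=tF+B'$ is an s.-c. monotone operator and has a zero.

This is the setting of [10, Chapter 7]. It holds, after rescaling the barrier, when $Z$ is bounded and $F$ is compatible with $B$. For saddle functions see [9, Proposition 6.2 and Lemma 6.1].

Write $\|\cdot\|_{t,z}$ for the local norm of $A_t$, and fix $\alpha>0$. Call a pair $(t,z)$ *centered* if

$$|\langle A_t(z),h\rangle|\le\frac{\|h\|_{t,z}}{2(1+\alpha)}\qquad\forall h.$$

> **Path-following step.** Given a centered pair $(t,z)$, set $t^+=(1+\alpha)t$. Starting from $z$, apply (11), (15) to the equation $A_{t^+}=0$ until $\omega\le1/(4(1+\alpha))$. Then make one undamped step.

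**Theorem 6.1** *Under* (H), *the path-following step produces a centered pair in at most*

$$O(1)\big(1+\vartheta\min\{\alpha,\alpha^2\}\big)$$

*Newton steps. Every centered pair satisfies $\sup_{w\in Z}\langle F(w),z-w\rangle\le3\vartheta/t$.*

In particular, the rate $\alpha=\chi/\sqrt\vartheta$ costs $O(1)(1+\chi^2)$ Newton steps per update, and doubling the penalty costs $O(1)\vartheta$ steps.

**Proof.** The new pair is centered by (10). Let $z+h$ be the zero of $A_{t^+}$, and put

$$q=-\langle A_{t^+}(z),h\rangle,\qquad\rho=\|h\|_{t,z},\qquad\beta=\langle B'(z),h\rangle.$$

Since $A_{t^+}=(1+\alpha)A_t-\alpha B'$, we have $q\le\rho/2+\alpha\beta$. On the other hand, $q=\langle A_{t^+}(z+h)-A_{t^+}(z),h\rangle$, so the monotonicity of $F$ gives

$$q\ge\langle A_t(z+h)-A_t(z),h\rangle\ge\max\{\rho-1,\ \langle B'(z+h)-B'(z),h\rangle\}.$$

Hence $q\le1+2\alpha\beta$. If $\beta\le0$, then $q\le1$.

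If $\beta>0$, the increasing function $s\mapsto\langle B'(z+sh),h\rangle$ has derivative at least $\beta^2/\vartheta$ on $[0,1]$, by (21). Thus $\beta\le\min\{\vartheta,\sqrt{\vartheta q}\}$. In both cases

$$q\le\min\{1+2\alpha\vartheta,\ 2+4\alpha^2\vartheta\}.$$

Theorem 3.2 now gives the number of steps. Its double logarithm is absorbed by the stated bound.

For the accuracy bound, let $w\in Z$, $\bar w=(z+w)/2$ and $\rho=\|w-z\|_{t,z}$. By monotonicity, (5) and (21),

$$t\langle F(w),z-w\rangle\le\langle A_t(\bar w),z-w\rangle+2\langle B'(\bar w),w-\bar w\rangle\le\frac\rho2-\frac{\rho^2}{2+\rho}+2\vartheta\le1+2\vartheta.\qquad∎$$

## 7 Appendices: Proofs

### 7.1 Proof of Lemma 2.1

Assume $h\ne0$. For $t\in[0,1]$ with $z+th\in Z$, write $\|\cdot\|_t=\|\cdot\|_{z+th}$. By (3),

$$\left|\tfrac d{dt}\|k\|_t\right|\le\|k\|_t\|h\|_t,\qquad\text{and in particular}\qquad\left|\tfrac d{dt}\|h\|_t^{-1}\right|\le1.$$

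Thus $\|h\|_t\ge r/(1+tr)$. Integrating $\|h\|_t^2$ over $[0,1]$ gives (5).

If $r<1$, we also have $\|h\|_t\le r/(1-tr)$, whence

$$(1-tr)\|k\|_0\le\|k\|_t\le(1-tr)^{-1}\|k\|_0.$$

So $S$ stays bounded along the segment, which therefore cannot meet the boundary of $Z$. This proves $z+h\in Z$ and (6.a). Now (3) gives

$$\left|\tfrac d{dt}\langle k,A'(z+th)l\rangle\right|\le2r(1-tr)^{-3}\|k\|_0\|l\|_0.$$

One integration yields (6.b). A second one, with $l=h$, yields (6.c). ∎

### 7.2 Proof of Proposition 2.1

We use the standard bound

$$\phi(x+h)\ge\phi(x)+\langle\phi'(x),h\rangle+\frac{\rho^2}{2(1+\rho)},\qquad\rho^2=h^T\phi''(x)h, \tag{22}$$

for s.-c. convex $\phi$. It follows by integrating (5). It applies to $f(\cdot,y)$ and $-f(x,\cdot)$.

(i): Let $w=(z+u)/2$. By (5),

$$2G(u)\ge\langle A(w),u-z\rangle\ge\langle A(z),u-z\rangle+\frac{\rho^2}{2+\rho}.$$

(ii): Let $z=(x,y)$ and $w=(x',y')$. Convexity-concavity gives $\langle A(w),z-w\rangle\le f(x,y')-f(x',y)$, so $G(z)\le\mu$.

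Next, $q(z)=\langle f'_x(z),x-x^*\rangle-\langle f'_y(z),y-y^*\rangle$. By symmetry it suffices to bound the first term. It equals $p(0)$, where

$$p=-\phi',\qquad\phi(s)=f(x+s(x^*-x),y),\quad0\le s\le1.$$

Assume $p(0)>0$ and $\mu<\infty$. Both $\phi(0)=f(x,y)$ and $\phi(1)=f(x^*,y)\le f(x,y^*)$ are at most $\sup_{y'}f(x,y')$, while $\phi\ge\inf_{x'}f(x',y)$, the extrema being over feasible points. Hence the oscillation of $\phi$ on $[0,1]$ is at most $\mu$.

Let $s_0$ minimize $\phi$ on $[0,1]$, and put $\rho_0=\sqrt{\phi''(s_0)}$. Then $p\ge0$ on $[0,s_0]$. Also $p(s_0)\le\mu$, since this value is zero if $s_0<1$, and $p(1)\le\phi(0)-\phi(1)$. One endpoint is at distance at least $1/2$ from $s_0$, so (22) gives $\mu\ge\frac12(\rho_0/2-1)$, that is, $\rho_0\le4\mu+2$.

Self-concordance says that $|(\sqrt{\phi''})'|\le\phi''$. Therefore $\sqrt{\phi''}\le\rho_0+p$ on $[0,s_0]$, and

$$\ln\frac{\rho_0+p(0)}{\rho_0+p(s_0)}=\int_0^{s_0}\frac{\phi''}{\rho_0+p}\,ds\le\int_0^{s_0}(\rho_0+p)\,ds\le\rho_0+\mu.$$

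Thus $p(0)\le(5\mu+2)e^{5\mu+2}$.

(iii): The inclusion $\widehat z\in D$ follows from Lemma 2.1. Let $w\in C$ and $\rho=\|\widehat z-w\|_{\widehat z}$. By (8), (6.c) and (6.a),

$$\langle A(\widehat z),\widehat z-w\rangle\le\frac{\omega^2}{(1-\omega)^2}\,\rho\le\frac\omega2\rho,$$

which is (10). For $w\in D$, inequalities (5) and (7) now give

$$\langle A(w),\widehat z-w\rangle\le\frac\omega2\rho-\frac{\rho^2}{1+\rho}\le\frac{\omega^2}4.$$

In the saddle point case, with $w=(x',y')$, we apply (22) in each variable and then (7):

$$f(\widehat x,y')-f(x',\widehat y)\le\frac\omega2\rho-\frac{\rho^2}{2(1+\rho)}\le\frac{\omega^2}2.\qquad∎$$

### 7.3 Proof of Proposition 3.1

In the notation of Lemma 3.1, the rule (15) gives

$$r\le\min\{\omega,\tfrac18\},\qquad4r\le1-\gamma\le4\omega,\qquad\kappa=\frac{\omega^2}{1+3\omega+4\omega^2}\le\frac14.$$

(A): Write $V=V_u(z)$ and $\rho=\|z-u\|_z$. By (9), $V\ge0$ and $\rho\le V+\sqrt{2V}$. Hence

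$$\kappa\rho\le\frac V4+\kappa\sqrt{2V}\le\frac V2+2\kappa^2.$$

Further, $2\kappa+r=r\,[1+2\omega/(1-r)]\le r(1+3\omega)$, so that

$$\kappa(2\kappa+r)\le r\omega^2\le\tfrac14(1-\gamma)\omega^2.$$

Substituting these two bounds into (12) gives (A).

(B): Let $d^+=d(z^+)$ and

$$h=(z^++d^+)-(z+d)=d^+-(1-\gamma)d.$$

Use (8) at $z$ with $u=z^++d^+$, and at $z^+$ with $u=z+d$. Adding the two inequalities, we get, with $e$ as in Lemma 3.1,

$$\big\langle A'(z^+)h+e+(1-\gamma)[A'(z^+)-A'(z)]d,\ h\big\rangle\le0.$$

By (6),

$$\|h\|_{z^+}\le\frac1{1-r}\left[\frac{r^2}{1-r}+(1-\gamma)\omega\big((1-r)^{-2}-1\big)\right].$$

Consequently,

$$\omega(z^+)\le\|h\|_{z^+}+\frac{(1-\gamma)\omega}{1-r}\le\frac{r^2}{(1-r)^2}+\frac{(1-\gamma)\omega}{(1-r)^3}\le5\left(\tfrac87\right)^3\omega^2\le8\omega^2.\qquad∎$$

### 7.4 Proof of Theorem 4.1

$1^0$. *Coordinates.* Identify $\mathbf R^2$ with $\mathbf C$, so that $J$ is multiplication by $i$. The operator of $f_b$ is

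$$(Q_1x+iby,\ Q_2y+ibx),\qquad Q_1=\frac2{1-|x|^2},\quad Q_2=\frac2{1-|y|^2}.$$

The iteration commutes with simultaneous rotation of $x$ and $y$, and with their interchange. Put $\tau=1/b$ and introduce the rotation-invariant coordinates $(w_1,w_2,\varphi)$ by

$$|x|^2=1-2\tau^2w_1,\qquad|y|^2=1-2\tau^2w_2,\qquad\varphi=\arg(x/y).$$

Then $Q_j=1/(\tau^2w_j)$. We keep $w_1,w_2$ in a fixed compact subset of $(0,\infty)$ and let $\tau\to0$.

$2^0$. *The Newton direction.* Write $d=-(\lambda_1x,\lambda_2y)$, where $\lambda_j=\tau^2\alpha_j+i\tau\beta_j$ with real $\alpha_j,\beta_j$. The Hessian of $-\ln(1-|x|^2)$ has the radial eigenvalue $Q_1^2-Q_1$ and the tangential eigenvalue $Q_1$. Dividing the first Newton equation by $x$ and separating real and imaginary parts gives

$$(1-\tau^2w_1)\alpha_1=w_1+\tau w_1^2\,\mathrm{Re}\,\chi,\qquad\beta_1=w_1\,\mathrm{Im}\,\chi,\qquad\chi=i\frac yx(1-\lambda_2).$$

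The second equation is obtained by interchanging $x,y$ and the indices.

At $\tau=0$ this linear system for $(\alpha_1,\beta_1,\alpha_2,\beta_2)$ has the identity matrix. Its solution is therefore smooth in $(w_1,w_2,\varphi,\tau)$ up to $\tau=0$, and the remainders below may be differentiated in $(w_1,w_2,\varphi)$. Since $iy/x=\sin\varphi+i\cos\varphi+O(\tau^2)$, we find

$$\begin{aligned}
\alpha_1&=w_1(1+\tau w_1\sin\varphi)+O(\tau^2),&\beta_1&=w_1\cos\varphi\,(1-\tau w_2\sin\varphi)+O(\tau^2),\\
\alpha_2&=w_2(1-\tau w_2\sin\varphi)+O(\tau^2),&\beta_2&=w_2\cos\varphi\,(1+\tau w_1\sin\varphi)+O(\tau^2).
\end{aligned} \tag{23}$$

The decrement satisfies

$$\omega^2=\sum_{j=1}^2\left(\frac{\alpha_j^2}{w_j^2}+\frac{\beta_j^2}{w_j}\right)+O(\tau^2)=2+(w_1+w_2)\cos^2\varphi+O(\tau).$$

From $x^+=(1-\gamma\lambda_1)x$ and $y^+=(1-\gamma\lambda_2)y$ we obtain

$$w_j^+=w_j+\gamma\alpha_j-\tfrac12\gamma^2\beta_j^2+O(\tau^2),\qquad\varphi^+=\varphi-\gamma\tau(\beta_1-\beta_2)+O(\tau^3), \tag{24}$$

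with remainders which are smooth in $\gamma$ as well.

$3^0$. *Proof of* (i). The diagonal $w_1=w_2=w$, $\varphi=0$ is invariant, and on it

$$w^+-w=\gamma w\left(1-\frac{\gamma w}2\right)+O(\tau^2),\qquad\omega^2=2+2w+O(\tau). \tag{25}$$

At $w=1$ we have $\gamma w\le1$, so $w^+>w$ for small $\tau$. By hypothesis, there is a $w$ with $w\,\gamma(\sqrt{2+2w})>2$, and there $w^+<w$ for small $\tau$. By continuity, $w^+=w$ at an intermediate value. This value defines an invariant circle.

For $A_b$ the Newton direction is the same as on the diagonal, while $\omega^2$ is halved. The argument applies with $\omega^2=1+w+O(\tau)$.

$4^0$. *Proof of* (ii): *stability along the diagonal.* Let $g(w)=w\,\gamma(\sqrt{2+2w})$. With $\omega^2=2+2w$ and $0\le p<2$,

$$g'(w)=\gamma(\omega)\left[1-\frac{pw}{\omega(1+\omega)}\right]\in(0,1].$$

Also $g(0)=0$ and $g(w)\to\infty$ as $w\to\infty$. So $g(\bar w)=2$ at a unique point $\bar w$. Put $\bar\gamma=2/\bar w\in(0,1]$.

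For $\tau=0$, the map (25) fixes $\bar w$, with multiplier $1-g'(\bar w)\in[0,1)$. By the Implicit Function Theorem, for small $\tau$ it has a fixed point $w_\tau\to\bar w$ whose multiplier lies in $(-1,1)$.

$5^0$. *Stability across the diagonal.* The symmetry $(w_1,w_2,\varphi)\mapsto(w_2,w_1,-\varphi)$ splits the linearization at $(w_\tau,w_\tau,0)$ into the multiplier just found and a block acting on $(\eta,\varphi)$, where $\eta=(w_1-w_2)/2$. By the same symmetry, the derivatives of $\omega$, and hence of $\gamma$, with respect to $\eta$ and $\varphi$ vanish at this point.

Differentiating (23), (24) and using $\bar\gamma\bar w=2$, we find that the block equals $I+\bar\gamma K$, where

$$K=\begin{pmatrix}-1+o(1)&(3\bar w^2+o(1))\,\tau\\ (-2+o(1))\,\tau&(2\bar w^2+o(1))\,\tau^2\end{pmatrix}.$$

Here $\mathrm{Tr}\,K=-1+o(1)$ and $\mathrm{Det}\,K=(4\bar w^2+o(1))\tau^2$. Hence the eigenvalues of $K$ are real, and equal $-1+o(1)$ and $-(4\bar w^2+o(1))\tau^2$. For small $\tau>0$, both eigenvalues of $I+\bar\gamma K$ lie in $(-1,1)$.

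Thus $(w_\tau,w_\tau,0)$ is an asymptotically stable fixed point in the coordinates $(w_1,w_2,\varphi)$. The corresponding circle attracts a neighbourhood of itself in $\mathbf R^4$. ∎

### 7.5 Proof of Theorem 5.1

$1^0$. *Self-concordance.* Let $P(\xi,\eta)=(\eta-\xi)/\sigma$, where $\xi,\eta>0$ and $\sigma=\xi+\eta$. Then

$$P''_{\xi\xi}=\frac{4\eta}{\sigma^3},\qquad P''_{\eta\eta}=-\frac{4\xi}{\sigma^3},\qquad P''_{\xi\eta}=\frac{2(\eta-\xi)}{\sigma^3},$$

and, for $h=(h_1,h_2)$,

$$D^3P[h,h,h]=\frac{12(\xi h_2-\eta h_1)(h_1+h_2)^2}{\sigma^4}.$$

Put $\pi=\max\{|h_1|/\xi,\ |h_2|/\eta\}$. We have

$$|\xi h_2-\eta h_1|\le2\xi\eta\,\pi,\qquad(h_1+h_2)^2\le\frac{\sigma(\eta h_1^2+\xi h_2^2)}{\xi\eta}.$$

Therefore $|D^3P[h,h,h]|\le6\pi\,(P''_{\xi\xi}h_1^2-P''_{\eta\eta}h_2^2)$.

Consider $g=2(m-9)P-9\ln\xi+9\ln\eta$, with its local norm $\|\cdot\|$. The last estimate gives $|D^3g[h,h,h]|\le6\pi\|h\|^2$, and the logarithms ensure $\|h\|\ge3\pi$. Since $P$ is bounded, $g$ also has the required boundary behaviour. So $g$ is s.-c.c.-c.

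The function $f$ is the sum of $g(x_1,y_1)$ and a difference of s.-c. convex functions of $x$ and $y$. It is therefore s.-c.c.-c., and it is nondegenerate because $\Phi''\succ0$.

$2^0$. *Restriction to the diagonal.* Let

$$H(x)=-m\ln x_1-\ln(x_2-x_1^2)+\frac m2x_2.$$

The formulas above give

$$A(x,x)=(H'(x),H'(x)),\qquad A'(x,x)=\mathrm{Diag}(H''(x),H''(x)).$$

Hence the iterates stay on the diagonal and follow the Newton directions of $H$. The saddle point is $z^*=(x^*,x^*)$, where $x^*=(1,1+2/m)$ minimizes $H$.

If $z=(x,x)$ and $x_1\le1/2$, then $\rho^2=\|z-z^*\|^2_{z^*}\ge m/2\ge15$. Applying (9) to the pair $(z^*,z)$, we get

$$x_1\le\tfrac12\quad\Rightarrow\quad G(x,x)\ge\frac{\rho^2}{2(2+\rho)}>1. \tag{26}$$

$3^0$. *The initial residuals.* We have $H'(x^0)=(0,\frac m2(1-e^{2T}))$, whence

$$q(z_0)=(m+2)(1-e^{-2T})^2e^{2T}\le2me^{2T}.$$

Put $\delta=x_2-x_1^2$. Then

$$\Phi(x)=\left[\frac m2x_1^2-9\ln x_1\right]+\left[\frac m2\delta-\ln\delta\right]\ge1+\ln\frac m2,$$

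so $\Phi(x^0)-\inf\Phi\le11T+m/2$. Since $|P|\le1$, this gives $\mu(z_0)\le5m+22T$.

By convexity-concavity, the term $2(m-9)P$ contributes at most $4(m-9)$ to $G(z_0)$. Since $x_1$ and $\delta$ are positive concave functions on $X$, every $w\in X$ satisfies

$$\langle\Phi'(w),x^0-w\rangle\le9+1+\frac m2x_2^0\le11+\frac m2.$$

Thus $G(z_0)\le4(m-9)+22+m\le5m$, and (20) is proved.

$4^0$. *One step.* Write $\xi=x_1$. For a direction $h$, let $\dot\delta=h_2-2\xi h_1$. Then

$$DH[h]=-\frac{m(1-\xi^2)}\xi h_1+\left(\frac m2-\frac1\delta\right)\dot\delta,\qquad D^2H[h,h]=\left(\frac m{\xi^2}+\frac2\delta\right)h_1^2+\frac{\dot\delta^2}{\delta^2}.$$

Put $v=m\delta/\xi^2$. A step of size $\gamma$ along the Newton direction gives

$$\xi^+=\xi(1+p),\qquad p=\gamma\,\frac{v(1-\xi^2)}{v+2},\qquad\delta^+=\delta+\gamma\delta\left(1-\frac{v\xi^2}2\right)-\xi^2p^2.$$

For $\xi\le1/2$ we can eliminate $\gamma$:

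$$v^+(1+p)^2=v+p(v+2)\,\frac{1-v\xi^2/2}{1-\xi^2}-mp^2.$$

In terms of $u=2-v$ and $s=p/(1+p)$, this identity becomes

$$u^+=u(1-s)(1-\theta s)+(m+2)s^2,\qquad\theta=\frac{(v+2)\xi^2}{2(1-\xi^2)}. \tag{27}$$

Suppose that $0\le u<2$ and $\xi\le1/2$. Then $0\le\theta\le1$. Feasibility of the new point means that $s<1$ and $u^+<2$. So (27) implies $u^+\ge0$ and $|s|<1/4$. It also implies

$$u^+-u\ge-4|s|+ms^2\ge4|s|-\frac{16}m.$$

Since $\ln(\xi^+/\xi)\le p\le\frac43|s|$, we conclude that

$$3\ln\frac{\xi^+}\xi\le u^+-u+\frac{16}m. \tag{28}$$

$5^0$. *Summation.* Initially $u=0$ and $\xi=e^{-T}$. Let $N$ be the first index with $\xi_N>1/2$, if there is one. By induction, (28) holds at all earlier steps. Summing, we obtain

$$3(T-\ln2)<2+\frac{16N}m.$$

For $T\ge3$ this gives $N>mT/10$. The theorem follows from (26) and Proposition 2.1.(ii). ∎

### 7.6 Proof of Proposition 5.1

Write $G=G(z_0)$, $q=q(z_0)$, and

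$$e_i=A(z_i)-t_i\zeta,\qquad\psi_i=\langle\zeta,z_0-z_i\rangle.$$

We have $e_0=0$. By induction and (10), applied to the operators $A-t_i\zeta$,

$$|\langle e_i,h\rangle|\le0.1\|h\|_{z_i}\quad\forall h.$$

In particular, $t_{i+1}=t_i$ is always admissible, so the method is well defined.

$1^0$. Suppose that $t_{k+1}>0$. For $i\le k$ we then have $\|h_i\|_{z_i}=0.2$. Multiplying the equation $A'(z_i)h_i=-e_i-(t_i-t_{i+1})\zeta$ by $h_i$ gives

$$(t_i-t_{i+1})(\psi_{i+1}-\psi_i)\ge0.02. \tag{29}$$

Hence $\psi_i$ increases from $\psi_0=0$. By (9), with $\rho=\|z_i-z_0\|_{z_i}$,

$$0\le t_i\psi_i\le2G-\frac{\rho^2}{2+\rho}+0.1\rho\le2G+1. \tag{30}$$

$2^0$. We claim that $t_kq>10^{-3}$. Otherwise, with $\rho=\|z_k-z^*\|_{z_k}$,

$$\frac{\rho^2}{1+\rho}\le\langle A(z_k),z_k-z^*\rangle\le t_k(q-\psi_k)+0.1\rho\le10^{-3}+0.1\rho,$$

so that $\rho<1/7$. By (6.c) with $h=z^*-z_k$, this gives $\omega(z_k)\le\rho+\rho^2/(1-\rho)<0.2$. But then $t_{k+1}=0$, a contradiction. Thus

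$$\Lambda\equiv\ln(1/t_k)\le\ln(1000q).$$

$3^0$. Put $\ell_i=1-t_{i+1}/t_i$ and $a_i=t_{i+1}(\psi_{i+1}-\psi_i)$. Then $\sum_{i<k}\ell_i\le\Lambda$, and by (30),

$$\sum_{i<k}a_i=t_k\psi_k+\sum_{i<k}\ell_it_i\psi_i\le(2G+1)(1+\Lambda).$$

At most $2\Lambda$ indices $i<k$ have $\ell_i>1/2$. For the others, (29) gives $\ell_ia_i\ge0.01$. By the Cauchy inequality,

$$k\le2\Lambda+10\sqrt{(2G+1)\Lambda(1+\Lambda)}.$$

This proves the general upper bound. Its saddle point form follows from Proposition 2.1.(ii).

$4^0$. On the example (19) the method stays on the diagonal. There $\|h_i\|_{z_i}\le0.2$ implies that $\ln x_1$ increases by at most $0.2/\sqrt{2m}$ per step. By (26), it must increase by more than $T-\ln2$ before the duality gap drops to 1. For $T=m$ this takes at least $m^{3/2}$ steps. ∎
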